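\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\prefix}{\sqsubseteq}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\dim}{\mathrm{dim}}
\newcommand{\Dim}{\mathrm{Dim}}
\newcommand{\dimfs}{\mathrm{dim}_{\mathrm{FS}}}
\newcommand{\Dimfs}{\mathrm{Dim}_{\mathrm{FS}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{\bf A Short Proof of the Divergence Formula\\ for Randomness and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\alpha$ and $\beta$ be positive probability measures on a finite
alphabet with at least two symbols. Lutz's {\it divergence formula} states
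that, if $\alpha$ and $\beta$ are computable, then every $\alpha$-random
sequence has constructive $\beta$-dimension and strong $\beta$-dimension
equal to
\[
 \rho=\frac{\CH(\alpha)}{\CH(\alpha)+\D(\alpha\|\beta)},
\]
where $\CH$ is entropy and $\D$ is Kullback-Leibler divergence. The two
finite-state $\beta$-dimensions of an $\alpha$-normal sequence have the same
value, with no computability assumption. We derive both statements directly
from the definitions, by means of one moment estimate for gales. H\"older's
inequality and the inequality of arithmetic and geometric means take the place
of Kolmogorov complexity, the effective Eggleston theorem, finite-state
compression, and block entropy rates.
\end{abstract}

\section{Introduction}\label{se:1}

The effective dimensions of an infinite sequence $S$ over a finite alphabet
$\Sigma$ measure how unfavorable the odds can be made before a restricted
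gambler loses the ability to win on $S$. Given a probability measure $\beta$
on $\Sigma$ and a parameter $s\geq 0$, let a unit bet on the symbol $a$ return
$\beta(a)^{-s}$ if $a$ occurs. The dimension $\dim^\beta(S)$ is the value of
$s$ above which a constructive gambler can make its capital unbounded, and the
strong dimension $\Dim^\beta(S)$ is the value above which it can make its
capital tend to infinity \cite{Lutz03,AHLM,LM}. Finite-state gamblers yield
the dimensions $\dimfs^\beta(S)$ and $\Dimfs^\beta(S)$ in the same way
\cite{DLLM,AHLM,Lutz}.

Lutz \cite{Lutz} computed these quantities for sequences that are typical for
a second measure $\alpha$. Assume that $\alpha$ and $\beta$ are positive, and
put
\begin{equation}\label{eq:rho}
 \rho=\frac{\CH(\alpha)}{\CH(\alpha)+\D(\alpha\|\beta)}.
\end{equation}
His {\it divergence formula} has a constructive form and a finite-state form
\cite[Theorems 3.5 and 5.4]{Lutz}. If $\alpha$ and $\beta$ are computable and
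$R$ is $\alpha$-random, then
\begin{equation}\label{eq:main1}
 \dim^\beta(R)=\Dim^\beta(R)=\rho.
\end{equation}
If $R$ is $\alpha$-normal, then, whether or not the measures are computable,
\begin{equation}\label{eq:main2}
 \dimfs^\beta(R)=\Dimfs^\beta(R)=\rho.
\end{equation}

The original proofs use the letter frequencies of $R$ to reduce to the case of
uniform $\beta$, and they rest on several substantial theorems. For
\eqref{eq:main1}, these are the Kolmogorov complexity characterizations of the
$\beta$-dimensions \cite{LM}, the constructive Eggleston theorem
\cite{Lutz03,AHLM}, and the law of large numbers for random sequences. For
\eqref{eq:main2}, they are the block entropy characterization of finite-state
dimension \cite{BHV} and a compression characterization of the finite-state
$\beta$-dimensions, which Lutz obtains from three simulation lemmas of
\cite{DLLM}.

The literature offers two ways to shorten the finite-state argument. One is to
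change the odds from $\beta$ to $\alpha$ and quote the Schnorr-Stimm theorem
\cite{SS}, according to which no finite-state gambler wins at fair odds on a
normal sequence. This moves the difficulty into that theorem. Its quantitative
form for general $\alpha$ in \cite{HLMS} uses Agafonov's theorem and the
recurrent components of the automaton, and its recent extension to
probabilistic automata \cite{BCG} uses contraction of matrix products. The
other way, which is the simplest we know and the closest to ours, is the
superadditivity method of Kozachinskiy and Shen \cite{KS,Shen}. They allow an
automaton to start in any state, so that its performance on a long string is
bounded by its performance on separate blocks. A coding argument compares this
bound with the block entropy, up to an error that disappears as the block
length grows. To reach \eqref{eq:main2} one then rescales by the letter
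frequencies, and \eqref{eq:main1} still needs a proof of its own.

In this paper the upper and lower bounds in both formulas all come from one
estimate. Call a nonnegative function $f$ on strings {\it $\alpha$-summable} if
\begin{equation}\label{eq:summable}
 \sum_{w\in\Sigma^*}\alpha(w)f(w)<\infty.
\end{equation}
When $s<\rho$, a small positive power of the capital of {\it every} gambler is
$\alpha$-summable. When $s>\rho$, a small negative power of the capital of
{\it some one-state} gambler is $\alpha$-summable. It remains only to note that
an $\alpha$-summable function tends to $0$ along the prefixes of $R$ in two
situations: when it is constructive and $R$ is random for a computable
$\alpha$, and when it is submultiplicative and $R$ is $\alpha$-normal. Each of
these facts takes a few lines. The proof uses no codes, no empirical
entropies, no analysis of the states of an automaton, and no law of large
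numbers for random sequences.

The ingredients have earlier sources. The H\"older estimate in Lemma
\ref{lm:moment} is the one behind Campbell's coding theorem \cite{Campbell},
and its gambling form is contained in Theorem 1 of Bleuler, Lapidoth, and
Pfister \cite{BLP}. Choosing an exponent from a derivative at $0$ is the
standard device of Chernoff bounds \cite{Chernoff}, and betting in proportions
close to $\alpha$ is Kelly's strategy \cite{Kelly}. Lemma \ref{lm:random} is a
known effective Borel-Cantelli lemma, a form of G\'acs's integral tests
\cite{Gacs} and of the ample excess lemma of Miller and Yu \cite{MY}. The use
of all initial states at once is taken from Kozachinskiy and Shen. Our
contribution is the observation that summability, through Lemma
\ref{lm:normal}, serves for normal sequences as it does for random ones, and
the resulting common proof of \eqref{eq:main1} and \eqref{eq:main2}. All three
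lemmas are proved here in full.

Section \ref{se:2} gives the definitions. Section \ref{se:3} proves the moment
estimate and \eqref{eq:main1}, and section \ref{se:4} proves \eqref{eq:main2}.
The compression characterization \cite[Theorem 4.3]{Lutz} is not needed for
either formula. Since it is the remaining main result of \cite{Lutz}, an
appendix gives a direct proof of it by known methods.

\section{Preliminaries}\label{se:2}

The notions of gale, randomness, normality, and dimension below are those of
\cite{Lutz}.

\subsection{Strings and measures}

Fix an alphabet $\Sigma$ with $k$ symbols, where $2\leq k<\infty$. The empty
string is $\lambda$, and $w\prefix x$ means that $w$ is a prefix of $x$. A
limit as $w\rightarrow S$ is taken along the prefixes of the sequence
$S\in\Sigma^\infty$. We write $\log$ for $\log_2$.

A probability measure $\gamma$ on $\Sigma$ is {\em positive}, {\em rational},
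or {\em computable} if all its values are. It extends to strings by
$\gamma(a_1\cdots a_n)=\gamma(a_1)\cdots\gamma(a_n)$. The letters $\alpha$ and
$\beta$ always denote positive probability measures on $\Sigma$. Entropy and
divergence are given by
\[
 \CH(\alpha)=\sum_{a\in\Sigma}\alpha(a)\log\frac1{\alpha(a)},\qquad
 \D(\alpha\|\beta)=\sum_{a\in\Sigma}\alpha(a)\log\frac{\alpha(a)}{\beta(a)}.
\]
Their sum is $\sum_a\alpha(a)\log(1/\beta(a))>0$, so \eqref{eq:rho} defines a
number $\rho>0$. For $f:\Sigma^*\rightarrow[0,\infty)$, put
\[
 \E_n[f]=\sum_{w\in\Sigma^n}\alpha(w)f(w).
\]
Thus $f$ is $\alpha$-summable if and only if $\sum_n\E_n[f]<\infty$. If $f(w)$
is always the product of the values of $f$ on the symbols of $w$, then
$\E_n[f]=\E_1[f]^n$.

\subsection{Gales, randomness, and constructive dimensions}

For $s\geq0$, an {\em $s$-$\beta$-gale} is a function
$d:\Sigma^*\rightarrow[0,\infty)$ with
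$d(w)=\sum_{a\in\Sigma}\beta(a)^sd(wa)$ for every $w$. Induction on $n$ gives
\begin{equation}\label{eq:gale}
 \sum_{w\in\Sigma^n}\beta(w)^sd(w)=d(\lambda).
\end{equation}
An {\em $\alpha$-martingale} is a $1$-$\alpha$-gale. A gale {\em succeeds} on
$S$ if it is unbounded on the prefixes of $S$, and it {\em succeeds strongly}
if it tends to infinity along them.

A function is {\em constructive} if it is lower semicomputable, that is, the
pointwise limit of a nondecreasing, uniformly computable sequence of
rational-valued functions. Computable functions are constructive. Nonnegative
constructive functions are closed under products, positive rational powers,
and convergent sums of uniformly constructive terms.

\begin{definition}
A sequence is {\em $\alpha$-random} if no constructive $\alpha$-martingale
succeeds on it. The dimension $\dim^\beta(S)$ is the infimum of those
$s\geq0$ for which some constructive $s$-$\beta$-gale succeeds on $S$.
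Requiring strong success defines $\Dim^\beta(S)$.
\end{definition}

For computable $\alpha$, this is Schnorr's formulation \cite{Schnorr} of
Martin-L\"of randomness.

\subsection{Gamblers, normality, and finite-state dimensions}\label{sse:fs}

A {\em finite-state gambler} $G=(Q,\delta,q_0,B)$ is a deterministic finite
automaton over $\Sigma$, with states $Q$, transition function $\delta$, and
initial state $q_0$, together with a rational probability measure $B(q)$ on
$\Sigma$ for each state $q$. Bets of zero are allowed. Extend $\delta$ to
strings, and define $p_q(\lambda)=1$ and
$p_q(wa)=p_q(w)\,B(\delta(q,w))(a)$. Then
\begin{equation}\label{eq:chain}
 p_q(uv)=p_q(u)\,p_{\delta(q,u)}(v).
\end{equation}
For each state $q$, the function $d_q(w)=p_q(w)/\beta(w)^s$ is an
$s$-$\beta$-gale. We call $d_{q_0}$ the {\em $s$-$\beta$-gale of $G$}; it is
denoted $d^{(s)}_{G,\beta}$ in \cite{Lutz}. In particular, if $\gamma$ is a
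rational probability measure on $\Sigma$, then $\gamma(w)/\beta(w)^s$ is the
$s$-$\beta$-gale of a one-state gambler.

\begin{definition}
Cut $R$ into consecutive blocks of length $l$, and, for $u\in\Sigma^l$, let
$\pi_{R,n}(u)$ be the fraction of the first $n$ blocks that equal $u$. The
sequence $R$ is {\em $\alpha$-normal} if $\pi_{R,n}(u)\rightarrow\alpha(u)$
for every $l\geq1$ and $u\in\Sigma^l$. The dimension $\dimfs^\beta(S)$ is the
infimum of those $s\geq0$ for which the $s$-$\beta$-gale of some finite-state
gambler succeeds on $S$. Requiring strong success defines $\Dimfs^\beta(S)$.
\end{definition}

Strong success implies success, so
\begin{equation}\label{eq:order}
 \dim^\beta(S)\leq\Dim^\beta(S)\qquad\text{and}\qquad
 \dimfs^\beta(S)\leq\Dimfs^\beta(S).
\end{equation}

\section{The formula for random sequences and constructive dimensions}\label{se:3}

We begin with the estimate that is shared by this section and the next. It
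involves neither computability nor any particular sequence.

\begin{lemma}[moment lemma]\label{lm:moment}
Let $\alpha$ and $\beta$ be positive probability measures on $\Sigma$, and let
$s\geq0$.
\begin{enumerate}
\item If $s<\rho$, there is a rational $t>0$ such that $d^{\,t}$ is
$\alpha$-summable for every $s$-$\beta$-gale $d$.
\item If $s>\rho$, there are a rational $t>0$ and a positive rational
probability measure $\gamma$ on $\Sigma$ such that $d^{-t}$ is
$\alpha$-summable for the gale $d(w)=\gamma(w)/\beta(w)^s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g(w)=\alpha(w)/\beta(w)^s$ and $\varphi(x)=\E_1[g^x]$. Then
$\varphi(0)=1$, and
\[
 \varphi'(0)=\sum_{a\in\Sigma}\alpha(a)\ln\frac{\alpha(a)}{\beta(a)^s}
 =(\ln2)\,\bigl(\CH(\alpha)+\D(\alpha\|\beta)\bigr)\,(s-\rho).
\]

1. Here $\varphi'(0)<0$, so $\varphi(r)<1$ for some rational $r>0$. Put
$t=r/(1+r)$, so that $r(1-t)=t$. By H\"older's inequality and \eqref{eq:gale},
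\[
 \E_n[d^{\,t}]=\E_n\bigl[(d/g)^t(g^r)^{1-t}\bigr]
 \leq\E_n[d/g]^t\,\E_n[g^r]^{1-t}
 =d(\lambda)^t\,\varphi(r)^{(1-t)n},
\]
and these bounds have a finite sum.

2. Here $\varphi'(0)>0$, so $\varphi(-t)<1$ for some rational $t>0$. For
$d(w)=\gamma(w)/\beta(w)^s$, the number $\E_1[d^{-t}]$ depends continuously on
the positive measure $\gamma$ and equals $\varphi(-t)$ at $\gamma=\alpha$.
Hence it is less than $1$ for some positive rational $\gamma$, and then the
numbers $\E_n[d^{-t}]=\E_1[d^{-t}]^n$ have a finite sum.
\end{proof}

The following standard fact carries summability over to an individual random
sequence.

\begin{lemma}[cf.\ \cite{Gacs,MY}]\label{lm:random}
Let $\alpha$ be computable and positive, and let $R$ be $\alpha$-random. If
$f:\Sigma^*\rightarrow[0,\infty)$ is constructive and $\alpha$-summable, then
$\lim_{w\rightarrow R}f(w)=0$.
\end{lemma}

\begin{proof}
Add the values of $f$ already seen to the expected total of those to come:
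\[
 M(x)=\sum_{w\prefix x}f(w)+\sum_{|y|\geq1}\alpha(y)f(xy).
\]
The second sum is at most $\alpha(x)^{-1}\sum_w\alpha(w)f(w)$, so $M$ is
finite and constructive. It is an $\alpha$-martingale, because
\[
 \sum_{a\in\Sigma}\alpha(a)M(xa)
 =\sum_{w\prefix x}f(w)+\sum_{a\in\Sigma}\alpha(a)f(xa)
  +\sum_{|y|\geq2}\alpha(y)f(xy)=M(x).
\]
Hence $M$ is bounded on the prefixes of $R$, and so $\sum_{w\prefix R}f(w)$
converges.
\end{proof}

\begin{theorem}[constructive divergence formula \cite{Lutz}]\label{th:random}
Let $\alpha$ and $\beta$ be computable, positive probability measures on
$\Sigma$. Every $\alpha$-random sequence $R$ satisfies
\[
 \dim^\beta(R)=\Dim^\beta(R)=\frac{\CH(\alpha)}{\CH(\alpha)+\D(\alpha\|\beta)}.
\]
\end{theorem}

\begin{proof}
Let $0\leq s<\rho$, and let $d$ be a constructive $s$-$\beta$-gale. With $t$
as in part 1 of Lemma \ref{lm:moment}, the function $d^{\,t}$ is constructive
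and $\alpha$-summable. By Lemma \ref{lm:random}, $d$ tends to $0$ along $R$.
Thus $\dim^\beta(R)\geq\rho$.

Let $s>\rho$ be rational, and take $t$ and $d$ from part 2 of Lemma
\ref{lm:moment}. Both $d$ and $d^{-t}$ are computable. By Lemma
\ref{lm:random}, $d^{-t}$ tends to $0$ along $R$, so $d$ succeeds strongly on
$R$. Thus $\Dim^\beta(R)\leq\rho$, and \eqref{eq:order} completes the proof.
\end{proof}

\section{The formula for normal sequences and finite-state dimensions}\label{se:4}

A function $f:\Sigma^*\rightarrow[0,\infty)$ is {\em submultiplicative} if
$f(uv)\leq f(u)f(v)$ for all strings $u$ and $v$. For normal sequences, this
property plays the part that constructivity played in Lemma \ref{lm:random}.

\begin{lemma}\label{lm:normal}
Let $\alpha$ be positive, and let $R$ be $\alpha$-normal. If
$f:\Sigma^*\rightarrow[0,\infty)$ is submultiplicative and $\alpha$-summable,
then $\lim_{w\rightarrow R}f(w)=0$.
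\end{lemma}

\begin{proof}
By summability, there is an $l\geq1$ with $\E_l[f]<1$. Let
$c=\max_{|v|<l}f(v)$. Write a prefix of $R$ of length at least $l$ as
$w=u_1\cdots u_nv$, where $|u_i|=l$ and $|v|<l$. Submultiplicativity and the
inequality of arithmetic and geometric means give
\[
 f(w)\leq c\prod_{i=1}^nf(u_i)
 \leq c\Bigl(\frac1n\sum_{i=1}^nf(u_i)\Bigr)^n
 =c\Bigl(\sum_{u\in\Sigma^l}\pi_{R,n}(u)f(u)\Bigr)^n.
\]
By normality, the last sum converges to $\E_l[f]<1$, so its $n$th power tends
to $0$.
\end{proof}

\begin{theorem}[finite-state divergence formula \cite{Lutz}]\label{th:normal}
Let $\alpha$ and $\beta$ be positive probability measures on $\Sigma$. Every
$\alpha$-normal sequence $R$ satisfies
\[
 \dimfs^\beta(R)=\Dimfs^\beta(R)=\frac{\CH(\alpha)}{\CH(\alpha)+\D(\alpha\|\beta)}.
\]
\end{theorem}

\begin{proof}
Let $0\leq s<\rho$, and let $G$ be a finite-state gambler, with gales $d_q$ as
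in section \ref{sse:fs}. Their sum $d=\sum_{q\in Q}d_q$ is an
$s$-$\beta$-gale, and \eqref{eq:chain} gives
\[
 d(uv)=\sum_{q\in Q}d_q(u)\,d_{\delta(q,u)}(v)\leq d(u)\,d(v).
\]
With $t$ as in part 1 of Lemma \ref{lm:moment}, the function $d^{\,t}$ is
therefore submultiplicative and $\alpha$-summable. By Lemma \ref{lm:normal},
$d$ tends to $0$ along $R$, and so does $d_{q_0}\leq d$. Thus
$\dimfs^\beta(R)\geq\rho$.

Let $s>\rho$, and take $t$ and $d$ from part 2 of Lemma \ref{lm:moment}. Then
$d$ is the $s$-$\beta$-gale of a one-state gambler, and $d^{-t}$ is
multiplicative. By Lemma \ref{lm:normal}, $d^{-t}$ tends to $0$ along $R$, so
$d$ succeeds strongly on $R$. Thus $\Dimfs^\beta(R)\leq\rho$, and
\eqref{eq:order} completes the proof.
\end{proof}

The argument says nothing about the critical value $s=\rho$, on which the
dimensions do not depend. For $\beta=\alpha$, that value is the subject of the
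Schnorr-Stimm theorem, which we have neither used nor reproved.

\appendix
\section{Appendix -- The Compression Characterization}

Nothing above depends on this appendix. The argument combines the counting
bound of Ziv and Lempel \cite{ZL} with block simulations of the kind used in
\cite{DLLM,KS}, arranged so that one construction handles both directions.

A {\em finite-state compressor} $C$ is a deterministic finite automaton
$(Q,\delta,q_0)$ over $\Sigma$ that emits a binary string, possibly empty, on
each transition. Let $C_q(w)$ be its output on $w$ when started in state $q$,
and let $C(w)=C_{q_0}(w)$. The compressor is {\em information-lossless} if the
pair $(C(w),\delta(q_0,w))$ determines $w$.

By a {\em machine} we mean a finite-state gambler or an information-lossless
finite-state compressor. For a compressor, put $p_q(w)=2^{-|C_q(w)|}$. Machines
of both kinds then satisfy \eqref{eq:chain} and $0\leq p_q\leq1$. The
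{\em cost} of $w$ for a machine $M$ is
$L_M(w)=\log(1/p_{q_0}(w))\in[0,\infty]$. In particular, $L_C(w)=|C(w)|$.

\begin{lemma}\label{lm:simulate}
For every machine $M$ and every $\epsilon>0$, there are a finite-state gambler
$G$ and an information-lossless finite-state compressor $C$ such that $L_G(w)$
and $L_C(w)$ are at most $L_M(w)+\epsilon|w|$ for all sufficiently long
strings $w$.
\end{lemma}

\begin{proof}
Delete the unreachable states of $M$, and put
\[
 P(u)=\sum_{q\in Q}p_q(u),\qquad Z_l=1+\sum_{u\in\Sigma^l}P(u).
\]
If $M$ is a gambler, then $Z_l=1+|Q|$. Suppose that $M$ is a compressor that
emits at most $m$ bits per transition. Each state $q$ is reachable, so an input
read from $q$ is determined by its output and its final state. Hence at most
$|Q|2^j$ inputs read from $q$ produce exactly $j$ bits, and
$Z_l\leq1+|Q|^2(ml+1)$. In either case we may fix $l\geq 1$ with
$1+\log Z_l<\epsilon l$.

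The formula $\sigma(u)=(P(u)+k^{-l})/Z_l$ defines a positive rational
probability measure on $\Sigma^l$. For $|v|<l$, let $\sigma(v)$ be the total
probability of the blocks that begin with $v$. Both $G$ and $C$ read their
input in blocks of length $l$, and the state of each is the part $v$ of the
current block read so far. In state $v$, the gambler $G$ bets
$\sigma(va)/\sigma(v)$ on $a$. The compressor $C$ is silent until it completes
a block $u$, and then it emits the word for $u$ in a prefix-free code with
lengths $\lceil\log(1/\sigma(u))\rceil$. Such a code exists by Kraft's
inequality. The output of $C$ determines the completed blocks and its state
determines the rest of the input, so $C$ is information-lossless.

Let $w=u_1\cdots u_nv$, where $|u_i|=l$ and $|v|<l$. By \eqref{eq:chain}, the
machine $M$ satisfies
$p_{q_0}(w)\leq\prod_iP(u_i)\leq Z_l^n\prod_i\sigma(u_i)$. Therefore each of
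$L_G(w)$ and $L_C(w)$ is at most
\[
 \sum_{i=1}^n\log\frac1{\sigma(u_i)}+n+\log\frac1{\sigma(v)}
 \leq L_M(w)+\frac{1+\log Z_l}{l}\,|w|+O(1).
\]
The choice of $l$ now gives the lemma.
\end{proof}

\begin{theorem}[compression characterization \cite{Lutz}]
Let $\beta$ be a positive probability measure on $\Sigma$, and write
$\I_\beta(w)=\log(1/\beta(w))$. Every $S\in\Sigma^\infty$ satisfies
\[
 \dimfs^\beta(S)=\inf_C\liminf_{w\rightarrow S}\frac{|C(w)|}{\I_\beta(w)},\qquad
 \Dimfs^\beta(S)=\inf_C\limsup_{w\rightarrow S}\frac{|C(w)|}{\I_\beta(w)},
\]
where $C$ ranges over the information-lossless finite-state compressors.
\end{theorem}

\begin{proof}
We have $\I_\beta(w)\geq b|w|$, where $b=\min_a\log(1/\beta(a))>0$. The
$s$-$\beta$-gale of a gambler $G$ is $2^{s\I_\beta(w)-L_G(w)}$. It succeeds on
$S$ when $s$ is greater than $\liminf_{w\rightarrow S}L_G(w)/\I_\beta(w)$, and
it does not when $s$ is smaller. The same holds for strong success and the
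limit superior. Hence
\[
 \dimfs^\beta(S)=\inf_G\liminf_{w\rightarrow S}\frac{L_G(w)}{\I_\beta(w)},\qquad
 \Dimfs^\beta(S)=\inf_G\limsup_{w\rightarrow S}\frac{L_G(w)}{\I_\beta(w)}.
\]
By Lemma \ref{lm:simulate}, a machine of either kind can be replaced by one of
the other kind while increasing these limits by at most $\epsilon/b$. Since
$\epsilon>0$ is arbitrary, the infima over gamblers and over compressors agree.
\end{proof}

\end{document}
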